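# Non-Gaussian Fixed Points of the Ridge Flow: Anomalous Scaling for Ridgeless Regression with Zipf Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrating out the unlearnable modes of a Gaussian Process renormalizes its ridge. For independent, light-tailed features this flow has a single, Gaussian, fixed point. We ask whether other fixed points exist and whether they change the scaling laws. For the spectrum $\lambda_k=k^{-1-\alpha}$, independent symmetric features obeying Zipf's law (the $k$-th is non-zero with probability about $\rho/k$) give a line of non-Gaussian fixed points. At zero bare ridge, and under a mild condition on the non-zero amplitudes, we determine up to constants the unlearned fraction of every mode $k\le n$ after $n$ samples. It is $(k/n)^{1+\alpha}$ for $\rho>\alpha/(1+\alpha)$, gains a logarithmic factor at this threshold, and becomes $(k/n)^{\alpha/\rho}$ below it. In the last phase, sufficiently smooth targets are learned faster than Gaussian features allow, while the expected cost of interpolating label noise diverges. The proofs use neither replicas nor perturbation theory.

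## I. Introduction

The loss of a neural network often falls as a power of the dataset size [1]. In the Gaussian Process (GP) limit, the exponent is usually read off from the kernel spectrum and the target, with no reference to the distribution of the kernel eigenfunctions [2]. This is a claim of universality, and the renormalization group (RG) is the natural tool for finding its limits.

Howard, Jefferson, Maiti and Ringel [3] constructed such an RG for GP regression. Removing an unlearnable mode adds its variance to the ridge. Dependence between features makes the ridge input-dependent, whereas independent non-Gaussian features flow exactly as Gaussian ones do. That last conclusion excludes heavy tails, although the same work finds that the features of image data become heavy-tailed and localized at high mode number. It leaves open which universality classes the flow admits.

Several lines of work support the Gaussian picture. Ref. [4] adds a rescaling step and finds that weak non-linearities are governed by a GP fixed point at large data. For Gaussian features with $\lambda_k=k^{-1-\alpha}$, the ridgeless error saturates at $n^{-2(1+\alpha)}$ however smooth the target is [5,6]. Rigorous results cover sub-Gaussian or otherwise concentrated features [7,8]. With this spectrum, interpolating label noise has a bounded cost [9], as proved for independent sub-Gaussian features in [10].

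A separate line studies sparse data [11]. The closest work is that of Sous and Winer [12], who activate feature $k$ with probability $k^{-1-\alpha_1}$ and draw the target from the prior. For $\alpha_1>0$, unseen features slow learning down. For $\alpha_1\le0$, including the Zipf case $\alpha_1=0$, they find the Gaussian exponent.

Here we show that the Zipf case contains a phase transition, controlled by the *prefactor* $\rho$ of the activation probability $\rho/k$. The loss for targets drawn from the prior has the same exponent on both sides. The transition appears instead in the infrared modes: below $\rho_*=\alpha/(1+\alpha)$, their exponent is $\alpha/\rho$ rather than $1+\alpha$. It therefore varies continuously at fixed spectrum, and can be arbitrarily large.

Section II defines the model and sec. III identifies the fixed points. Section IV continues the ridge flow through the learnable modes as a rigorous inequality, and pairs it with an opposite inequality. Section V shows that the two match and derives the scaling laws.

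## II. Learnability Factors at Zero Ridge

We consider the kernel
$$K(x,x')=\sum_{k\ge1}\lambda_k\phi_k(x)\phi_k(x'),\qquad \lambda_k=k^{-1-\alpha},\quad\alpha>0 .$$
Throughout, the feature modes $\varphi_k=\phi_k(x)$ are independent, symmetric and of unit variance under the data measure. This is the kernel of a wide linear network with inputs $\sqrt{\lambda_k}\varphi_k$.

We speak of **Zipf features of density $\rho>0$** when
$$\varphi_k=\pi_k^{-1/2}B_k\,\xi_k,\qquad 0<\pi_k<1,\qquad \pi_k=\rho/k+O(k^{-2}).\tag{1}$$
Here $B_k$ is Bernoulli$(\pi_k)$, the $\xi_k$ are copies of a symmetric variable $\xi$ with $\mathbb E\xi^2=1$, and all are independent. We require that, for some $C_0\ge1$ and $\delta\in(0,1]$,
$$\mathbb P(\xi^2\le z)\le C_0z^\delta\qquad(z\ge0).\tag{2}$$
Random signs and Gaussians both qualify. Mode $k$ is *active* when $B_k=1$, and then has strength $a_k:=\lambda_k/\pi_k\asymp k^{-\alpha}$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha$, the feature distribution and, where one appears, the target.

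Draw $n$ independent inputs and set $v_{ik}=\sqrt{\lambda_k}\phi_k(x_i)$. Let $v_k\in\mathbb R^n$ be the $k$-th column of this array. The Gram matrix and its part above a cutoff $j$ are
$$\Gamma=\sum_{k\geq 1}v_kv_k^\top,\qquad \Gamma_j=\sum_{k>j}v_kv_k^\top .$$
Let $Q$ be the orthogonal projection in $\ell^2$ onto the complement of the $n$ rows, and let $\Lambda=\mathrm{diag}(\lambda_k)$. At zero ridge the posterior covariance is $\Lambda^{1/2}Q\Lambda^{1/2}$. For a target $y=\sum y_k\phi_k$ with $w=\Lambda^{-1/2}y\in\ell^2$, the predictor $\hat f$ has error coefficients $y-\hat f=\Lambda^{1/2}Qw$.

Flipping the sign of one feature preserves the data measure, so $\mathbb EQ$ is diagonal. The dataset-averaged predictor $\bar f$ therefore obeys
$$y_k-\bar f_k=L_k\,y_k,\qquad L_k=L_k(n):=\mathbb E\,Q_{kk}.\tag{3}$$
Thus $L_k$ is the exact version of the learnability factor of [3], namely the fraction of mode $k$ left unlearned.

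We will also use the same diagonal entry at ridge $s\ge0$. Whenever $s+\Gamma_k$ is invertible, the Sherman–Morrison formula gives
$$Q_{kk}(s):=1-v_k^\top(s+\Gamma)^{-1}v_k\ \ge\ \frac1{1+v_k^\top(s+\Gamma_k)^{-1}v_k},\qquad Q_{kk}(0)=Q_{kk}.\tag{4}$$

For Gaussian features, (4) already exhibits saturation. If $k\le n$, the modes $n+1,\dots,3n+1$ give $\Gamma_k\succeq\lambda_{3n+1}W$, where $W$ is Wishart with $2n+1$ degrees of freedom and $\mathbb EW^{-1}=\mathbb 1/n$. By Jensen's inequality,
$$L_k\ge(1+\lambda_k/\lambda_{3n+1})^{-1}\gtrsim(k/n)^{1+\alpha}\qquad\text{(Gaussian features)}.\tag{5}$$
Hence no non-zero target of the above form has expected squared error $o(n^{-2(1+\alpha)})$.

## III. Fixed Points of the Ridge Flow

In the solvable example of [3], removing mode $q$ multiplies the loss by $1-\lambda_q\phi_q(x)^2/\sigma^2$. To first order, this is the shift $\sigma^2\to\sigma^2+\lambda_q\phi_q(x)^2$. Accumulating these shifts from zero bare ridge leads us to define the input-dependent ridge
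$$\sigma^2_\kappa(x)=\sum_{k>\kappa}\lambda_k\phi_k(x)^2 .$$
Its mean is asymptotic to $\kappa^{-\alpha}/\alpha$, the scalar ridge of [3]. By a *fixed point* we mean a limit in law $R$ of $\kappa^\alpha\sigma_\kappa^2(x)$ as $\kappa\to\infty$.

A law is *self-decomposable* if, for each $\theta\in(0,1)$, one can write $R\overset{d}{=}\theta R+R_\theta$ with independent summands. By a classical theorem of Lévy [13, §15], such laws on $[0,\infty)$ have the form
$$-\log\mathbb Ee^{-sR}=bs+\int_0^\infty(1-e^{-st})\,g(t)\frac{dt}t,\tag{6}$$
with $b\ge0$ and $g\geq 0$ non-increasing.

**Proposition 1.** *Every fixed point is self-decomposable. If $\mathbb E\varphi_k^4=o(k)$, then $R=1/\alpha$. For Zipf features the fixed point has*
$$b=0,\qquad g(t)=\frac\rho\alpha\,\mathbb P(\xi^2>\rho t),$$
*and $\mathbb E[1/R]=\infty$ exactly when $\rho\le\alpha$.*

*Proof.* Let $\kappa'=\lceil\theta^{-1/\alpha}\kappa\rceil$. Then $\kappa^\alpha\sigma^2_\kappa$ is the sum of $\kappa^\alpha\sigma^2_{\kappa'}$, which converges in law to $\theta R$, and an independent non-negative term of bounded mean. A subsequential limit gives the decomposition. If $\mathbb E\varphi_k^4=o(k)$, the variance is at most $\kappa^{2\alpha}\sum_{k>\kappa}\lambda_k^2\,\mathbb E\varphi_k^4\to0$.

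For Zipf features put $\psi(z)=\mathbb E(1-e^{-z\xi^2})\le\min(1,z)$. Then
$$-\log\mathbb Ee^{-s\kappa^\alpha\sigma_\kappa^2}=-\sum_{k>\kappa}\log\big(1-\pi_k\psi(s\kappa^\alpha a_k)\big)\ \longrightarrow\ \rho\int_1^\infty\psi(su^{-\alpha}/\rho)\frac{du}u .$$
Substituting $t=u^{-\alpha}\xi^2/\rho$ gives (6) with the stated $g$. By (2), this equals $(\rho/\alpha)\log s+O(1)$ at large $s$. Finally, $\mathbb E[1/R]=\int_0^\infty\mathbb Ee^{-sR}ds$. ∎

The constant $R=1/\alpha$ is the Gaussian fixed point. On the Zipf line the ridge stays random at every scale. For $\rho\le\alpha$, the induced spatial weighting $1/R$ of the loss cannot even be normalized.

One might expect new exponents as soon as this happens. We will find that they appear only at the smaller density $\alpha/(1+\alpha)$. The reason is that residual uncertainty in the *learnable* modes also contributes to the ridge, so the flow must be continued past the learnability threshold.

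## IV. Renormalizing the Learnable Modes

Adding a sample and integrating out a mode are both instances of the map
$$T_v(G)=G-\frac{Gvv^\top G}{\tau+v^\top Gv},\qquad G\succeq0,\quad\tau\ge0,$$
where the fraction is zero if its denominator vanishes. Using the concavity of this map to bound averages is a standard idea in Kalman filtering [14].

**Lemma 2.** *Let $v$ have fixed magnitudes and independent uniform signs. Let $G\succeq 0$ be independent of $v$, with $\mathbb EG\preceq\mathrm{diag}(d_i)$ for a bounded sequence $d_i$. Then*
$$\mathbb E\,T_v(G)\preceq\mathrm{diag}\Big(d_i-\frac{d_i^2v_i^2}{\tau+\sum_ld_lv_l^2}\Big).$$

*Proof.* For any vector $u$,
$$u^\top T_v(G)u=\min_{z\in\mathbb R}\big[(u-zv)^\top G(u-zv)+\tau z^2\big].$$
Hence $T_v$ is monotone and concave, and averaging over $G$ gives at most $T_v(\mathrm{diag}\,d)$. The denominator of the latter does not depend on the signs, so averaging over them removes the off-diagonal entries. ∎

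### A. Flow in the amount of data

Adding a sample with row $v$ replaces $Q$ by $T_v(Q)$, with $\tau=0$. So if $L_j(n)\le U_j\le1$ for all $j$, Lemma 2 gives
$$L_k(n+1)\le U_k\left(1-\mathbb E\,\frac{U_k\lambda_k\varphi_k^2}{\sum_jU_j\lambda_j\varphi_j^2}\right).\tag{7}$$
Averaging numerator and denominator separately would give the "upper" approximation of Sollich and Halees [15]. The fluctuations of the denominator are essential here, and we keep them.

### B. Flow in the cutoff

Now take Zipf features. Since $\sum\pi_j^2<\infty$, there is almost surely a $J$ beyond which no mode is active in two samples. Since $\sum\pi_j=\infty$, every sample has infinitely many active modes. For $j\ge J$ we therefore have, exactly,
$$\Gamma_j=\mathrm{diag}\big(\sigma_j^2(x_i)\big)\succ0 .$$
Set $r_i(j)=\sigma_j^2(x_i)$ in this range, and continue towards the infrared by
$$r_i(j-1)=r_i(j)+\frac{v_{ij}^2}{1+\sum_{i'\ne i}v_{i'j}^2/r_{i'}(j)} .\tag{8}$$
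The recursion also holds for $j>J$, so the choice of $J$ is immaterial. In particular, $r_i(j)$ is measurable with respect to $\mathcal F_j:=\sigma(v_{il}^2: i\le n,\ l>j)$.

An unlearnable mode has denominator close to one and adds its full variance, as in [3]. A learnable mode adds only what the other samples leave undetermined. Equation (8) has the form of a single sweep of Gaussian belief propagation [16].

Let $\mathbb E_\pm$ denote the average over all signs at fixed magnitudes. We claim that
$$\mathbb E_\pm(s+\Gamma_j)^{-1}\preceq\mathrm{diag}\Big(\frac1{s+r_i(j)}\Big)\qquad(s\ge0).\tag{9}$$
This is an equality for $j\ge J$. For the inductive step, $(s+\Gamma_{j-1})^{-1}=T_{v_j}\big((s+\Gamma_j)^{-1}\big)$ with $\tau=1$. Lemma 2 bounds its average by a diagonal matrix whose reciprocal entries are
$$s+r_i(j)+\frac{v_{ij}^2}{1+\sum_{i'\ne i}v_{i'j}^2/(s+r_{i'}(j))}\ \ge\ s+r_i(j-1).$$
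This proves (9).

## V. Scaling Laws on the Zipf Line

Let $\rho_*=\alpha/(1+\alpha)$, and define for $0<u\le1$
$$\Psi(u)=\begin{cases}u^{1+\alpha},&\rho>\rho_*,\\[2pt] \big(u/\log(e/u)\big)^{1+\alpha},&\rho=\rho_*,\\[2pt] u^{\alpha/\rho},&\rho<\rho_*.\end{cases}$$

**Theorem 3.** *For Zipf features (1)–(2) at zero ridge,*
$$L_k(n)\asymp\Psi(k/n)\qquad\text{uniformly in }1\le k\le n .$$

The exponent depends on the feature distribution only through $\rho$. The same estimate holds in the Poisson ensemble of [3], because $L_k(n)$ decreases in $n$ and the Poisson lower tail is exponentially small.

### A. Balancing the scales

Put $h(u)=u^{-\alpha}\Psi(u)$. In the three phases, $h(u)$ equals $u$, $u/\log^{1+\alpha}(e/u)$ and $u^\gamma$ respectively, where $\gamma=\alpha(1-\rho)/\rho>1$. In each case $h(u)/u$ is non-decreasing. The numbers $h_m=h(2^{-m})$ satisfy $h_0=1$ and $c\le h_{m+1}/h_m\le\frac12$.

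For a reference scale $N\ge1$, later taken comparable to $n$, define
$$j_m=2^{-m}N,\qquad t_m=N^{-\alpha}h_m,\qquad \kappa_m=t_m^{-1/\alpha},\qquad F_m=(j_m/\kappa_m)^\rho .$$
Both halves of the proof rest on the relation
$$h_m\sum_{l=0}^m\frac{F_l}{h_l}\asymp2^{-m}.\tag{10}$$
To verify it, note that $F_l/h_l=2^{-l\rho}h_l^{\rho/\alpha-1}$. In the three phases this equals
$$2^{-l(\rho/\rho_*-1)},\qquad(1+l\log2)^\alpha,\qquad2^{l(\gamma-1)},$$
and summing gives (10). In particular, $F_m\lesssim2^{-m}$.

The following heuristic explains (10). Suppose that the contribution of mode $j_l$ to a label is known up to variance $t_l$. A sample then has ridge $O(t_l)$ if none of the modes in $(j_l,\kappa_l]$ is active, which has probability about $F_l$. Mode $j_m$ is active in about $2^m$ samples, so it is measured with precision $2^m\sum_{l\le m}F_l/t_l$. Equating this with $1/t_m$ gives (10).

Above $\rho_*$, typical samples dominate this sum. Below $\rho_*$ it condenses onto the few samples of smallest ridge, much as in the random energy model [17].

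### B. Upper bound

Let $U_j^N=\Psi(\min(1,j/N))$. We first show that, for some $c_0>0$,
$$\mathbb E\,\frac{U_k^N\lambda_k\varphi_k^2}{\sum_jU_j^N\lambda_j\varphi_j^2}\ge\frac{c_0}N\qquad(1\le k\le N).\tag{11}$$
Choose $m$ with $j_{m+1}<k\le j_m$, so that $U_k^Na_k\asymp t_m$. Write $S=\sum_{j\ne k}U_j^N\lambda_j\varphi_j^2$.

For $l\le m$, the probability that no mode in $(j_l,\kappa_l]$ is active is $\asymp F_l$, by (1). Given this event, the mean of $S$ is at most
$$\sum_{j\le j_l}\frac{N^{-\alpha}h(j/N)}j+\sum_{j>\kappa_l}\lambda_j\lesssim t_l .$$
Markov's inequality gives $\mathbb P(S\le Ct_l)\gtrsim F_l$. Since the $t_l$ decrease geometrically,
$$\frac{t_m}{t_m+S}\gtrsim\sum_{l\le m}\frac{t_m}{t_l}\,\mathbf 1\{S\le Ct_l\}.$$
The event $\{B_k=1,\ \xi_k^2\ge1\}$ is independent of $S$ and has probability $\asymp1/k$. Restricting to it and using (10), the left side of (11) is
$$\gtrsim\frac1k\,h_m\sum_{l\le m}\frac{F_l}{h_l}\asymp\frac{2^{-m}}k\asymp\frac1N .$$

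Next let $\omega=\max(2+2\alpha,\alpha/\rho)$, so that $\Psi(\theta u)\ge\theta^\omega\Psi(u)$ for $0<\theta\le1$. Fix an integer $A_0\ge\omega/c_0$. We prove by induction on $n$ that $L_k(n)\le U_k^{n/A_0}$ for all $k$.

The claim is trivial whenever $A_0k\ge n$, which covers $n\le A_0$. In passing from $n$ to $n+1$ we may therefore assume $A_0k\le n$. Then (7) and (11) give
$$L_k(n+1)\le\Big(1-\frac{c_0A_0}n\Big)U_k^{n/A_0}\le\Big(\frac n{n+1}\Big)^\omega U_k^{n/A_0}\le U_k^{(n+1)/A_0}.$$
Hence $L_k(n)\le A_0^\omega\,\Psi(k/n)$ for $k\le n$.

*Remark.* The same induction gives $L_k\lesssim(k/n)^{1+\alpha}$ for all independent symmetric features with $\inf_k\mathbb E\min(\varphi_k^2,k)>0$. Indeed, taking $\Psi(u)=u^{1+\alpha}$ gives $\mathbb ES\lesssim N^{-\alpha}$. Jensen's inequality then bounds the left side of (11) below by $\mathbb E[\varphi_k^2/(\varphi_k^2+CN)]\gtrsim1/N$. By (5), Gaussian features are the slowest in this class.

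### C. Lower bound

We must exclude that some combination of samples determines a mode more accurately. The quantity to control is a smoothed count of the samples whose running ridge is below $t$:
$$M_j(t)=\sum_{i=1}^n\min\big(1,\,t/r_i(j)\big).$$
By (8), it can only decrease as the cutoff $j$ is lowered.

**Lemma 4.** *There are constants $A\ge1$ and $C$ with the following property. Let $N$ be the power of two with $An\le N<2An$. Then, for every $0\le m\le\log_2N$,*
$$\mathbb P\big(M_{j_m}(t_m)\le Cj_m\big)\ge\tfrac12 .$$

The proof is given in appendix A. To apply the lemma, take $k\le n$ and choose $m$ with $j_{m+1}<k\le j_m$. By (9),
$$\mathbb E_\pm\,v_k^\top\Gamma_k^{-1}v_k\le\frac{a_k}{t_m}Y,\qquad Y=\sum_iB_{ik}\xi_{ik}^2\,\frac{t_m}{r_i(k)} .$$
The event in Lemma 4 belongs to $\mathcal F_k$, and on it $\pi_kM_k(t_m)\le C$. Mode $k$ is independent of $\mathcal F_k$, and $\sup_k\pi_k<1$. On that event, therefore,
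$$\mathbb E[e^{-Y}\mid\mathcal F_k]\ge\prod_i\Big(1-\pi_k\min\big(1,t_m/r_i(k)\big)\Big)\ge e^{-C\pi_kM_k(t_m)}\ge c .$$
It follows that $Y\le C$ with probability bounded away from zero. Markov's inequality over the signs, together with (4), now shows that
$$Q_{kk}\ge\frac1{1+Ca_k/t_m}\asymp\Psi(k/n)$$
with probability bounded away from zero. This completes the proof of Theorem 3. ∎

### D. Consequences for the loss

Write $\zeta=\max(1+\alpha,\alpha/\rho)$. Independent label noise of unit variance adds
$$\mathcal V=\sum_k\lambda_k\,|\Gamma^{-1}v_k|^2$$
to the noise-averaged test error of a given dataset.

**Corollary 5.** *For Zipf features at zero ridge, the following hold for large $n$.*

*(a) For every $\rho$, a target drawn from the prior has expected error $\sum_k\lambda_kL_k\asymp n^{-\alpha}$.*

*(b) If $\rho\ne\rho_*$ and $y_k^2\asymp k^{-1-\beta}$, with $\beta>1+\alpha$ and $\beta\ne2\zeta$, then $\|y-\bar f\|^2\asymp n^{-\min(\beta,2\zeta)}$.*

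*(c) If $\rho<\rho_*$ and $y\ne0$ involves finitely many modes, then*
$$n^{-2\alpha/\rho}\ \lesssim\ \mathbb E\|y-\hat f\|^2\ \lesssim\ \Big(\frac{\log n}n\Big)^{1+\alpha}n^{-\alpha/\rho}=o\big(n^{-2(1+\alpha)}\big).$$

*(d) If $\rho<\rho_*$, then $\mathcal V\ge c\log n$ with probability at least $1/16$.*

Parts (a) and (b) follow by summing Theorem 3, using (3) and $L_k\le1$ for $k>n$. The lower bound in (c) is the bias $\|y-\bar f\|^2$. The upper bound in (c) and part (d) are proved in appendices B and C.

Part (a) recovers the data exponent of [3], while (b) shows that the loss studied there changes exponent for smooth targets. By (c), the improvement over Gaussian features survives dataset fluctuations throughout $\rho<\rho_*$. By (d), independence and a power-law spectrum do not suffice for the tempered overfitting of [9,10].

## VI. Discussion

The ridge flow has non-Gaussian fixed points even when the features are independent. Along the Zipf line, the density $\rho$ acts as a marginal coupling. It leaves the infrared exponent unchanged above $\rho_*$ and controls it below. In the window $\rho_*<\rho\le\alpha$, the weighting generated by the unlearnable modes is not normalizable, yet the exponent is still Gaussian. A flow stopped at the first learnable mode would therefore misplace the transition.

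The anomalous exponent is a ridgeless effect. At a fixed bare ridge $\sigma^2>0$, (4) and Jensen's inequality give $\mathbb EQ_{kk}(\sigma^2)\ge(1+n\lambda_k/\sigma^2)^{-1}$. Our features also have exact zeros, and we do not claim that the image datasets of [3] lie on the Zipf line.

For fixed points with $b>0$ or $g(0^+)=\infty$, other than those of Gaussian features, we have at most the upper bound remarked on in sec. V B. We have also not found the exact exponent of the full test error in Corollary 5(c), or the growth rate of $\mathcal V$. It would be interesting to settle these, and to learn whether the transition survives dependence between features.

## Appendix A: Counting samples of small ridge

We prove Lemma 4. Until $A$ is chosen at the end, we use only $n\le N$, so all constants are independent of $A$.

For $0\le l\le m\le\log_2N$, define
$$n_{l,m}=\#\{i:r_i(j_l)\le t_m\},\qquad q_{l,m}=\big\lceil N(j_l/\kappa_m)^\rho+\sqrt{j_l}\,\big\rceil .$$
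Since $F_l\lesssim2^{-l}$,
$$N(j_l/\kappa_m)^\rho=NF_l\,(h_m/h_l)^{\rho/\alpha}\lesssim j_l\,2^{-(m-l)\rho/\alpha},\qquad\text{so}\quad q_{l,m}\lesssim j_l .\tag{A1}$$
Let $\mathcal G_l\in\mathcal F_{j_l}$ be the event that $n_{l',m}<q_{l',m}$ for all $l'\le l$ and all $l'\le m\le\log_2N$. Let $\mathcal G_{-1}$ be the whole space.

**Step 1: the counts control $M$.** Put $\epsilon=\frac12\min(1,\rho/\alpha)$. We claim that on $\mathcal G_l$,
$$M_{j_l}(t_m)\lesssim j_l\,2^{-\epsilon(m-l)}+\sqrt{j_l}\qquad(l\le m\le \log_2 N).\tag{A2}$$
Sort the samples by the position of $r_i(j_l)$ among $t_0>\dots>t_m$. Ridges increase along the flow, so at most $q_{\min(l,p),p}$ samples have $r_i(j_l)\le t_p$. Therefore
$$M_{j_l}(t_m)\lesssim Nh_m+\sum_{p=0}^m\frac{h_m}{h_p}\,q_{\min(l,p),p}.$$
There are three contributions.

- The term $Nh_m$ and the leading parts of the terms with $p\le l$ give $\lesssim Nh_m\sum_{p\le l}F_p/h_p\lesssim j_lh_m/h_l\le j_l2^{-(m-l)}$, by (10).
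- The leading parts with $p>l$ give $\lesssim j_l\sum_{l<p\le m}2^{-(m-p)}2^{-(p-l)\rho/\alpha}\lesssim j_l2^{-\epsilon(m-l)}$, by (A1).
- The square roots and rounding give $\lesssim\sum_{p\le m}2^{-(m-p)}\sqrt{j_{\min(l,p)}}\lesssim\sqrt{j_l}$.

This proves (A2).

**Step 2: one mode.** Fix $t>0$. Say that mode $j$ *lifts* sample $i$ if the increment in (8) exceeds $t$. This happens exactly when $B_{ij}=1$ and
$$\xi_{ij}^2>\frac t{a_j}+Y_i,\qquad Y_i=\sum_{i'\ne i}B_{i'j}\xi_{i'j}^2\,\frac t{r_{i'}(j)} .$$
Condition on $\mathcal F_j$. Then $Y_i$ is independent of $(B_{ij},\xi_{ij})$. Subadditivity and concavity of $\min(1,\cdot)$ give $\mathbb E\min(1,Y_i)\le\pi_jM_j(t)$. By (2) and Jensen's inequality, sample $i$ is lifted with probability at least $\pi_j(1-e_j)$, where
$$e_j=C_0\big[(t/a_j)^\delta+(\pi_jM_j(t))^\delta\big].$$
Two given samples are both lifted with probability at most $\pi_j^2$. For a fixed set $I$ of $q$ samples, Bonferroni's inequality gives
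$$\mathbb P(j\text{ lifts no member of }I\mid\mathcal F_j)\le\exp\big[-q\pi_j(1-e_j)+q^2\pi_j^2\big].\tag{A3}$$

**Step 3: a range of modes.** Fix $l\le m$, and take $t=t_m$ and $q=q_{l,m}$. If every $i\in I$ has $r_i(j_l)\le t_m$, then no mode in $(j_l,\kappa_m]$ lifts a member of $I$.

In this range, $e_j$ has deterministic bounds $\bar e_j$. For $j>N$ we use $M_j\le N$ to get
$$e_j\lesssim(j/\kappa_m)^{\alpha\delta}+(N/j)^\delta .$$
For $j_{l'+1}<j\le j_{l'}$ with $0\le l'<l$, the event $\mathcal G_{l'}$ belongs to $\mathcal F_j$. On it, (A2) gives
$$e_j\lesssim(j/\kappa_m)^{\alpha\delta}+2^{-\epsilon\delta(m-l')}+j_{l'}^{-\delta/2}.$$
Summing over $j_l<j\le\kappa_m$, and using (1) and (A1), we obtain
$$\sum\pi_j\bar e_j\le C,\qquad q\sum\pi_j^2\le C,\qquad\sum\pi_j\ge\rho\log(\kappa_m/j_l)-C .$$
Since $\mathcal G_{l-1}\subseteq\mathcal G_{l'}$ for $l'<l$, successive conditioning in (A3) yields
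$$\mathbb P\big(\mathcal G_{l-1},\ r_i(j_l)\le t_m\text{ for all }i\in I\big)\le\big[C_1(j_l/\kappa_m)^\rho\big]^q .$$

**Step 4: union bounds.** There are at most $(en/q)^q$ choices of $I$, and $q\ge An(j_l/\kappa_m)^\rho$. Hence
$$\mathbb P(\mathcal G_{l-1},\ n_{l,m}\ge q_{l,m})\le(eC_1/A)^{q_{l,m}} .$$
If $j_l=2^p$, there are $p+1$ admissible values of $m$, and each has $q_{l,m}\ge2^{p/2}$. For $A>eC_1$, the probability that some $\mathcal G_l$ fails is thus at most
$$\sum_{p\ge0}(p+1)\,(eC_1/A)^{2^{p/2}} .$$
This is below $1/2$ once $A$ is large enough. Taking $l=m$ in (A2) proves the lemma. ∎

## Appendix B: Including dataset fluctuations

We prove the upper bound in Corollary 5(c). Let $p=\lceil\log n\rceil$. Set aside $p$ disjoint groups of $n'=\lfloor n/2p\rfloor$ samples, with posterior covariances $P^{(1)},\dots,P^{(p)}$. Let $P'$ be the posterior covariance of their union. Let $Q''$ be the projection associated with the remaining samples, of which there are at least $n/2$.

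Adding data decreases $Q$, so
$$\|y-\hat f\|^2=|\Lambda^{1/2}Qw|^2\le\|\Lambda^{1/2}Q\Lambda^{1/2}\|\;w^\top Qw\le\|P'\|\;w^\top Q''w .$$
The last two factors are independent, and Theorem 3 gives $\mathbb E\,w^\top Q''w\lesssim n^{-\alpha/\rho}$.

For the first factor we use Lieb's theorem, in the manner of Tropp [18]. It states that, for Hermitian $H$, the map $X\mapsto\mathrm{tr}\exp(H+\log X)$ is concave on positive definite matrices. Compress all covariances to finitely many modes and add $\varepsilon\mathbb 1$. Since $P'\preceq P^{(i)}$, monotonicity of $\log$ and of $\mathrm{tr}\exp$, followed by $p$ applications of Lieb's theorem, gives
$$\mathbb E\,\mathrm{tr}\,(P')^p\le\mathbb E\,\mathrm{tr}\exp\sum_{i=1}^p\log P^{(i)}\le\mathrm{tr}\,\big(\mathbb EP^{(1)}\big)^p .$$
Now remove the regularization and the compression. Theorem 3 gives $\lambda_jL_j(n')\lesssim\max(j,n')^{-1-\alpha}$, and so
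$$\mathbb E\|P'\|^p\le\sum_j\big(\lambda_jL_j(n')\big)^p\le C^p\,n'\,(n')^{-p(1+\alpha)} .$$
Thus $\mathbb E\|P'\|\lesssim(\log n/n)^{1+\alpha}$, as required. ∎

## Appendix C: Interpolating label noise

We prove Corollary 5(d) by showing that a small ridge changes each learnable mode appreciably. Let $\rho<\rho_*$, take $N$ as in Lemma 4, and let $D\ge1$ be a constant to be chosen. For $k\le n/D$, write $\Psi=\Psi(k/n)$. Choose $m$ with $j_{m+1}<Dk\le j_m$, and set
$$s=t_m\asymp D^\gamma k^{-\alpha}\Psi .$$
Until $D$ is fixed, all constants are independent of it.

On the event of Lemma 4, the bound (9) gives
$$\mathbb E\big[v_k^\top(s+\Gamma_k)^{-1}v_k\mid\mathcal F_k\big]\le\frac{\lambda_kM_k(s)}s\lesssim\frac{D^{1-\gamma}}\Psi .$$
Note that $D^{\gamma-1}\Psi\le1$, because $\Psi\le D^{-\alpha-\gamma}$. By Markov's inequality and (4), $Q_{kk}(s)\ge cD^{\gamma-1}\Psi$ with probability at least $1/4$. By Theorem 3, $Q_{kk}(0)\le C\Psi$ with probability at least $7/8$.

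Since $\gamma>1$, we can fix $D$ so that the event
$$E_k=\{Q_{kk}(s)-Q_{kk}(0)\ge\Psi\}$$
has probability at least $1/8$ for every $k\le n/D$. The definition of $Q_{kk}(s)$ gives $Q_{kk}(s)-Q_{kk}(0)\le s\,|\Gamma^{-1}v_k|^2$. On $E_k$, therefore,
$$\lambda_k|\Gamma^{-1}v_k|^2\ge\lambda_k\Psi/s\gtrsim1/k .$$
This is the noise incurred by reading mode $k$ from a single sample in which it is active, although about $\rho n/k$ such samples are available.

Finally, let $H=\sum_{k\le n/D}1/k$ and $X=\sum_{k\le n/D}\mathbf 1_{E_k}/k$. Then $0\le X\le H$ and $\mathbb EX\ge H/8$, so $\mathbb P(X\ge H/16)\ge1/16$. Since $\mathcal V\gtrsim X$ and $H\asymp\log n$, the claim follows. ∎
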